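\documentclass{article}

\usepackage{fullpage,times}
\usepackage{amsthm,amsfonts,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\overline{\Phi}}
\newcommand{\Ccal}{\mathcal{C}}

\renewcommand{\eqref}[1]{Eq.~(\ref{#1})}
\newcommand{\lemref}[1]{Lemma~\ref{#1}}
\newcommand{\thmref}[1]{Thm.~\ref{#1}}

\title{The Optimal Azuma Inequality for Martingales with Subgaussian Tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

Throughout, $Z_1,\ldots,Z_T$ is a \emph{martingale difference sequence} with
respect to $X_1,\ldots,X_T$: each $Z_t$ is determined by $X_1,\ldots,X_t$ and
has conditional mean zero given $X_1,\ldots,X_{t-1}$. We say that it has
\emph{$(b,c)$-subgaussian tails} if, for all $t$ and all $a>0$, almost surely
\[
\max\left\{\Pr(Z_t>a\mid X_1,\ldots,X_{t-1}),\,
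\Pr(Z_t<-a\mid X_1,\ldots,X_{t-1})\right\}\leq b\exp(-ca^2).
\]
We write $S_t=Z_1+\cdots+Z_t$, and let $G$ be a standard Gaussian variable, with
density $\varphi$ and tail $\Q(x)=\Pr(G>x)$.

Shamir extended Azuma's inequality from bounded differences to this setting.

\begin{theorem}[Shamir \cite{shamir}]\label{thm:shamir}
If the sequence has $(b,c)$-subgaussian tails with $b>1$ and $c>0$, and
$\delta\in(0,1)$, then with probability at least $1-\delta$,
\[
\frac{S_T}{T}\leq\sqrt{\frac{28b\log(1/\delta)}{cT}}.
\]
\end{theorem}

It is natural to ask for the smallest coefficient of $1/\sqrt{T}$ that can be
put in this bound. Attia and Koren \cite{ak} extended the inequality to other
light tails, and recent work on the convex order gives sharp information about
a single difference. Davis and Power \cite{dp} found the smallest Gaussian that
dominates all centered $Y$ with $\Pr(|Y|>a)\leq2e^{-a^2/2}$, and applied this to
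martingales. Khribch and Ch\'erief-Abdellatif \cite{kc} found the least
dominating law under a general tail envelope, and the sharp Chernoff exponent
for independent sums; earlier comparisons of this type are due to Bentkus
\cite{bentkus08}. For $(b,c)$-subgaussian tails the dominating law has variance
\[
\sigma^2=\frac{\log(2eb)}{c}.
\]
Combining that law with the Chernoff method bounds $\Pr(S_T\geq z\sigma\sqrt{T})$
by $e^{-z^2/2}$. Combining it with the moment comparison method of Eaton and
Pinelis (see \cite[Section 1]{pinelis06}) gives
$\frac{2e^3}{9}\Q(z)\approx4.46\,\Q(z)$. We regard these bounds as the state of
the art. Neither gives the right coefficient for any $\delta$.

We show that the right tail bound is $2\Q(z)$, the same as for the maximum of a
Brownian motion. For all $z$ above an absolute constant it holds with no error
term, for every $T$. For $\delta\in(0,1)$, define $z_\delta$ by
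$2\Q(z_\delta)=\delta$.

\begin{theorem}[Optimal Azuma Inequality for Subgaussian Tails]\label{thm:main}
There are absolute constants $\delta_0,C>0$ such that the following holds. Let
$Z_1,\ldots,Z_T$ have $(b,c)$-subgaussian tails with $b\geq1/2$ and $c>0$, and
let $\sigma^2=\log(2eb)/c$.
\begin{enumerate}
\item If $0<\delta\leq\delta_0$, then with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\frac1T\max_{t\leq T}S_t\leq z_\delta\sqrt{\frac{\log(2eb)}{cT}}.
\end{equation}
If $\delta_0<\delta<1$, then \eqref{eq:main} holds with probability at least
$1-\delta-C/T$.
\item For every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\frac1T\max_{t\leq T}S_t\leq\sigma\min\left\{
\frac{z_\delta}{\sqrt T}+\frac{\frac52+\frac17\log T}{T},~
\sqrt{\frac{2\log(1/\delta)}{T}}\right\}.
\]
\item The coefficient $\sigma z_\delta$ is optimal for every $b\geq1/2$, $c>0$
and $\delta\in(0,1)$. That is, if $A<\sigma z_\delta$, then for all large $T$
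some martingale difference sequence with $(b,c)$-subgaussian tails has
$\Pr(S_T/T>A/\sqrt T)>\delta$.
\end{enumerate}
\end{theorem}

For example, let $b=2$, $c=1/2$ and $\delta=0.05$. The coefficient of
$1/\sqrt T$ is about $18.3$ in \thmref{thm:shamir}, and about $5.35$ and $4.99$
in the two bounds described after it. The optimal value is
$\sigma z_\delta\approx4.28$.

The theorem also covers the setting of Azuma's original inequality. If
$|Z_t|\leq B$, take $b=e^{cB^2}$ and let $c\to\infty$ to obtain parts 1 and 2
with $\sigma=B$. In that special case the extremal martingales for each $T$ are
known; see Dzindzalieta \cite{dz} and Kato \cite{kato}. A related result for
weighted sums of independent signs is Pinelis's bound \cite{pinelis12}, which is
asymptotic to $\Q(z)$ as $z\to\infty$.

Some restriction on $\delta$ is necessary in part 1. Six independent signs add
up to $6$ with probability $1/64>0.015$, while $z_{0.015}<\sqrt6$, so
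$\delta_0<0.015$. We do not compute $\delta_0$ or $C$, and the value of
$\delta_0$ given by our proof would be extremely small. Part 2 is the version
suited to numerical use.

\subsection*{Proof of \thmref{thm:main}}

By rescaling, assume $\sigma=1$, so that $c=\log(2eb)\geq1$. Let $\Ccal$ be the
class of centered random variables $Y$ for which $\Pr(Y>a)$ and $\Pr(Y<-a)$ are
at most $be^{-ca^2}$ for all $a>0$. Define
\[
V_0(y)=\mathbf{1}\{y\leq0\},\qquad V_{n+1}(y)=\sup_{Y\in\Ccal}\E[V_n(y-Y)].
\]
Each $V_n$ is nonincreasing, with values in $[0,1]$. Since $0\in\Ccal$, we have
$V_n\leq V_{n+1}$, and in particular $V_n(y)=1$ for $y\leq0$. The conditional
law of each $Z_t$ is almost surely in $\Ccal$. Hence $V_{T-t}(y-S_t)$ is a
nonnegative supermartingale that equals $1$ whenever $S_t\geq y$, and optional
stopping gives
\begin{equation}\label{eq:value}
\Pr\Big(\max_{t\leq T}S_t\geq y\Big)\leq V_T(y).
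\end{equation}

We bound $V_n$ by induction on $n$, an approach to Gaussian tail bounds used by
Bobkov, G\"otze and Houdr\'e \cite{bgh}. Put $\theta=1/c\in(0,1]$ and
\[
W=\varepsilon\sqrt{1-\theta+\theta R},
\]
where $\varepsilon$ is a uniform sign and $R$ is an independent exponential
variable with mean $1$. Then $\Pr(W>a)=\min\{1/2,be^{-ca^2}\}$ for $a>0$, so
$W\in\Ccal$. Moreover,
\begin{equation}\label{eq:W}
\E[W^2]=1,\qquad m:=\E[W^4]=1+\theta^2\in[1,2],\qquad
be^{-ca^2}=\tfrac12e^{-1-c(a^2-1)}\leq\tfrac12e^{-a^2}\quad(a\geq1).
\end{equation}
The first lemma is a minor variant of \cite[Proposition 4]{kc}.

\begin{lemma}\label{lem:convex}
If $Y\in\Ccal$ and $f:\R\to\R$ is convex, then $\E[f(Y)]\leq\E[f(W)]$.
Consequently, if $f$ is convex and $V_n\leq f$, then
$V_{n+1}(y)\leq\E[f(y+W)]$ for all $y$.
\end{lemma}
\begin{proof}
As the means agree, it suffices to show that $\E(Y-a)_+\leq\E(W-a)_+$ for all
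real $a$. Let $a_0=\sqrt{1-\theta}$. For $a\geq a_0$, integrate the bound on the
right tail of $Y$, which $W$ attains. For $a\leq-a_0$, do the same with the left
tail and use $\E(Y-a)_+=\E(a-Y)_+-a$. On $[-a_0,a_0]$ the function $\E(Y-a)_+$
is convex and $\E(W-a)_+$ is affine, so the inequality extends from the
endpoints. The second claim follows because $W$ is symmetric.
\end{proof}

For very large deviations, the Chernoff method is already enough.

\begin{lemma}\label{lem:chernoff}
For $n\geq1$ and $x>0$, we have $V_n(x\sqrt n)\leq e^{-x^2/2}$. There is an
absolute constant $x_1$ such that $V_n(x\sqrt n)\leq2\Q(x)$ whenever
$x\geq\max\{x_1,n^{3/10}\}$.
\end{lemma}
\begin{proof}
By convexity, $\E[W^{2j}]\leq1-\theta+\theta j!\leq j!$. Comparing successive
terms shows that $2^j/\binom{2j}{j}\leq(2/3)^{j-1}$ for $j\geq1$. Thus
\[
\E[e^{\lambda W}]\leq\sum_{j\geq0}\frac{2^j}{\binom{2j}{j}}
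\frac{(\lambda^2/2)^j}{j!}\leq\frac32e^{\lambda^2/3}-\frac12
=e^{\lambda^2/2}\,\frac{3v-v^3}{2},\qquad v=e^{-\lambda^2/6}.
\]
The last fraction is at most $\min\{1-(1-v)^2,3v/2\}$, and hence at most
$\exp(-\alpha\min\{\lambda^4,\lambda^2\})$ for an absolute $\alpha>0$. Iterating
\lemref{lem:convex} gives $V_n(y)\leq e^{-\lambda y}(\E[e^{\lambda W}])^n$ for
$\lambda>0$. With $\lambda=x/\sqrt n$ we get
\[
V_n(x\sqrt n)\leq\exp\left(-x^2/2-\alpha\min\{x^4/n,x^2\}\right).
\]
If $x\geq n^{3/10}$, the minimum is at least $x^{2/3}$. Since
$\Q(x)\sim\varphi(x)/x$ as $x\to\infty$, both claims follow.
\end{proof}

We would like to apply \lemref{lem:convex} to $2\Q(y/\sqrt n)$, but this function
is concave for $y<0$. Replacing that part by a tangent line costs a small shift
at each step, and yields the explicit bound. Let
$\beta=2\varphi(0)=\sqrt{2/\pi}$, and define the convex decreasing function
\[
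\psi(u)=2\Q(u)\quad(u\geq0),\qquad\psi(u)=1-\beta u\quad(u\leq0).
\]

\begin{lemma}\label{lem:explicit}
For every $n\geq1$ there is $d_n\leq\frac52+\frac17\log n$ such that
$V_n(y)\leq\psi((y-d_n)/\sqrt n)$ for all $y$.
\end{lemma}
\begin{proof}
We first compare $W$ with $G$ on cubic test functions, following Eaton and
Pinelis. Let
\[
\kappa(s)=\tfrac16\left(\E(G-s)_+^3-\E(W-s)_+^3\right).
\]
This function is even, because $G$ and $W$ are symmetric with the same variance.
For $s\geq0$, the function $\omega(u)=(\sqrt u-s)_+^3$ is convex on $[0,\infty)$.
Now $W^2=(1-\theta)\E[R]+\theta R$, and $R$ is distributed as the average of two
independent copies of $G^2$. Jensen's inequality therefore gives
$\E[\omega(W^2)]\leq\E[\omega(R)]\leq\E[\omega(G^2)]$, so $\kappa\geq0$. Also,
\begin{equation}\label{eq:cube}
\E(G-s)_+^3\leq\varphi(s)\int_0^\infty u^3e^{-u^2/2}du=2\varphi(s)\qquad(s\geq0),
\end{equation}
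so $0\leq\kappa\leq\varphi/3$ on $\R$.

Set $d_1=\beta/2$ and
\[
d_{n+1}=d_n+\frac{\beta\sqrt{n+1}}{6n^{3/2}}+\frac{2}{3n^{3/2}}.
\]
Since $\sqrt{n+1}/n^{3/2}\leq1/n+1/(2n^2)$, we have
\[
d_n\leq\frac\beta2+\frac\beta6\left(1+\log n+\frac{\pi^2}{12}\right)
+\frac23\zeta(3/2)\leq\frac52+\frac17\log n.
\]

Consider $n=1$, where the claim is trivial for $y\leq0$. Every $Y\in\Ccal$ has
variance at most $1$ by \lemref{lem:convex}. For $0<y\leq1$, Cantelli's
inequality thus gives
\[
V_1(y)\leq\frac1{1+y^2}\leq1-\frac{y^2}2\leq1-\beta(y-d_1)\leq\psi(y-d_1).
\]
For $y>1$, \eqref{eq:W} gives $V_1(y)\leq\frac12e^{-y^2}$, whereas
$\psi(y-d_1)\geq2\Q(y)\geq\beta\int_0^\infty e^{-y^2-s^2}ds=e^{-y^2}/\sqrt2$.

Assume the claim for $n$. The claim for $n+1$ is trivial when $y<d_n$. For
$y\geq d_n$, put
\[
h=n^{-1/2},\qquad x=\frac{y-d_n}{\sqrt n},\qquad
\tilde x=\frac{x}{\sqrt{1+h^2}}=\frac{y-d_n}{\sqrt{n+1}}.
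\]
By \lemref{lem:convex}, $V_{n+1}(y)\leq\E[\psi(x+hW)]$. Taylor's formula gives,
for all real $u$,
\[
\psi(u)=1-\beta u+\frac\beta6u_+^3
+\frac16\int_0^\infty(u-v)_+^3\,2(v^3-3v)\varphi(v)\,dv.
\]
Using $v^3-3v\geq-2$ for $v\geq0$, and $0\leq\kappa\leq\varphi/3$, we obtain
\[
\E[\psi(x+hW)]-\E[\psi(x+hG)]
\leq\frac{4h^3}{3}\int_\R\varphi\Big(\frac{v-x}{h}\Big)\varphi(v)\,dv
=\frac{4h^4}{3\sqrt{1+h^2}}\,\varphi(\tilde x).
\]
Next, $\psi(u)\leq2\Q(u)+\frac\beta6(-u)_+^3$ and $\E[\Q(x+hG)]=\Q(\tilde x)$.
Since $x/h\geq\tilde x\geq0$, \eqref{eq:cube} gives
\[
\E[\psi(x+hG)]\leq\psi(\tilde x)+\frac{\beta h^3}{3}\varphi(\tilde x).
\]
Adding these bounds, and using convexity with
$\psi'(\tilde x)=-2\varphi(\tilde x)$, we conclude that
\[
V_{n+1}(y)\leq\psi(\tilde x)+2\varphi(\tilde x)\frac{d_{n+1}-d_n}{\sqrt{n+1}}
\leq\psi\Big(\frac{y-d_{n+1}}{\sqrt{n+1}}\Big).\qedhere
\]
\end{proof}

To remove the shift, we use the fact that $W$ has a smaller fourth moment than
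$G$. Let
\[
\gamma=\frac{3-m}{24}\in\Big[\frac1{24},\frac1{12}\Big],\qquad
H(x)=x^3-3x,\qquad\chi(x)=x^4-3x^2-24x+1.
\]
For real $t>0$ and $0\leq y\leq2t^{5/6}$, define
\[
x=\frac{y}{\sqrt t},\qquad
\rho=\frac{\gamma H(x)}{t}-\frac{\chi(x)}{t^{4/3}},\qquad
\xi=x+\rho,\qquad U(t,y)=2\Q(\xi).
\]
The first term of $\rho$ is the classical Cornish--Fisher correction. The second
is chosen to absorb the remaining errors while making $U(t,0)$ slightly larger
than $1$. From now on, all asymptotic notation and all thresholds for ``large
$t$'' are uniform in $\theta$ and in $y$ over the stated range.

Write $q=1+x$, so that $q=O(t^{1/3})$. Differentiating the monomials in $\rho$
gives, for $0\leq i\leq6$,
\begin{equation}\label{eq:rho}
\partial_y^i\rho=O(q^{3-i}t^{-1-i/2}),\qquad
\partial_t^i\rho=O(q^3t^{-1-i}).
\end{equation}
Let primes denote derivatives in $x$ at fixed $t$. Then $\rho'=O(q^2/t)$,
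$\rho=-t^{-4/3}+O(xt^{-1/3})$ and $\rho''=6t^{-4/3}+O(x/t)$. For large $t$ it
follows that $U_y=-2\varphi(\xi)(1+\rho')/\sqrt t$ lies in $(-1,0)$, and that
\begin{equation}\label{eq:Uyy}
U_{yy}=\frac{2\varphi(\xi)}{t}\left(\xi(1+\rho')^2-\rho''\right)
=\frac{2\varphi(\xi)}{t^{3/2}}\left(y\big(1+O(t^{-1/3})\big)+O(t^{-5/6})\right).
\end{equation}
We also record that
\begin{equation}\label{eq:near}
U(t,0)=1+\beta t^{-4/3}+O(t^{-4}),\qquad
U_y(t,y)=-\frac{\beta}{\sqrt t}+O\Big(\frac{1+y^2}{t^{3/2}}\Big)
\quad(0\leq y\leq\sqrt t).
\end{equation}
By \eqref{eq:Uyy}, $U(t,\cdot)$ is convex on $[1,2t^{5/6}]$ for large $t$. Let
$g_t$ equal $U(t,\cdot)$ on this interval, continued by its tangent line to the
left and by a constant to the right. Then $g_t$ is positive, convex,
nonincreasing and $1$-Lipschitz on $\R$. By \eqref{eq:near},
\begin{equation}\label{eq:gnear}
g_t(y)=1-\frac{\beta y}{\sqrt t}+\beta t^{-4/3}+O(t^{-3/2}\log^3t)
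\qquad(0\leq y\leq\log t).
\end{equation}
In particular, $g_t\geq1$ on $(-\infty,0]$ for large $t$.

The next lemma provides the induction step in the main range of $y$.

\begin{lemma}\label{lem:step}
For large $t$ and $\log t\leq y\leq(t+1)^{5/6}$, we have
$\E[g_t(y+W)]\leq g_{t+1}(y)$.
\end{lemma}
\begin{proof}
Put $\Delta=q^5t^{-3}\varphi(\xi)$. We first estimate derivatives on the whole
range $0\leq y\leq2t^{5/6}$. Direct differentiation gives
\[
U_t-\tfrac12U_{yy}=\frac{\varphi(\xi)}{t}\left(\rho''-x\rho'-\rho
+\frac{2\gamma H}{t}-\frac{8\chi}{3t^{4/3}}
-x\rho'^2-2\rho\rho'-\rho\rho'^2\right).
\]
The last three terms in parentheses are $O(q^5/t^2)$ by \eqref{eq:rho}. Since
$H''-xH'=-3H$, we get
\begin{equation}\label{eq:heat}
U_t-\tfrac12U_{yy}=\varphi(\xi)\left(-\frac{2\gamma H(x)}{t^2}
+\frac{p(x)}{t^{7/3}}\right)+O(\Delta),
\end{equation}
where
\[
p(x)=x\chi'-\chi''-\tfrac53\chi=\tfrac73x^4-13x^2+16x+\tfrac{13}3.
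\]
The AM--GM inequality gives $2x^3+8+8\geq15x$ for $x\geq0$. Hence
$p(x)\geq(1+x^4)/3\geq q^4/24$.

By the chain rule, $\partial_y^kU/\varphi(\xi)$ is a fixed linear combination of
products $\xi^l\,\partial_y^{i_1}\xi\cdots\partial_y^{i_j}\xi$, where $l\leq j-1$
and $i_1,\ldots,i_j\geq1$ have sum $k$. The same holds with $\partial_t$ in place
of $\partial_y$. By \eqref{eq:rho}, the factors $\xi$, $\partial_y^i\xi$ and
$\partial_t^i\xi$ are $O(q)$, $O(t^{-i/2})$ and $O(qt^{-i})$ respectively.
Replacing $\xi$ by $x$ changes each factor by at most $O(q^2/t)$ times its bound.
Therefore $\partial_y^kU=O(1)$ for $k\leq5$, and comparison with the derivatives
of $2\Q(y/\sqrt t)$ gives
\begin{equation}\label{eq:higher}
\partial_y^4U=\frac{2H(x)\varphi(\xi)}{t^2}+O(\Delta),\qquad
\partial_t^2U=\frac{H(x)\varphi(\xi)}{2t^2}+O(\Delta),\qquad
|\partial_y^6U|+|\partial_t^3U|=O(\Delta).
\end{equation}
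Moreover, the derivatives of $\log\varphi(\xi)$ in $y$ and in $t$ are
$O(q/\sqrt t)$ and $O(q^2/t)$, so both have absolute value at most $1$ for large
$t$.

Now fix $y$ as in the statement, and let $P(s)$ be the Taylor polynomial of
degree $5$ of $s\mapsto U(t,y+s)$ at $0$. If $|s|\leq y/2$, then
$y+s\in[1,2t^{5/6}]$, and the preceding estimates show that
\[
|g_t(y+s)-P(s)|=O(\Delta s^6e^{|s|}).
\]
For all $s$, this difference is $O(1+|s|^5)$. By \eqref{eq:W} and
Cauchy--Schwarz, the event $|W|>y/2$ thus contributes $O(e^{-y^2/8})$ to
$\E|g_t(y+W)-P(W)|$. This is $O(\Delta)$, because $y\geq\log t$ and
$\xi^2/2\leq y^2/t+O(1)$. Since $W$ is symmetric and $\E[W^6e^{|W|}]=O(1)$,
\[
\E[g_t(y+W)]=U+\tfrac12U_{yy}+\tfrac{m}{24}\partial_y^4U+O(\Delta).
\]
Expanding in $t$ gives
$g_{t+1}(y)=U(t+1,y)=U+U_t+\frac12\partial_t^2U+O(\Delta)$. Subtracting, and
using \eqref{eq:heat} and \eqref{eq:higher},
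\[
\frac{g_{t+1}(y)-\E[g_t(y+W)]}{\varphi(\xi)}
=\Big(-2\gamma+\frac14-\frac m{12}\Big)\frac{H(x)}{t^2}
+\frac{p(x)}{t^{7/3}}+O\Big(\frac{q^5}{t^3}\Big).
\]
The first term vanishes by the choice of $\gamma$. The rest is at least
$q^4t^{-7/3}\big(\frac1{24}-O(t^{-1/3})\big)$, which is positive for large $t$.
\end{proof}

Outside this range, we bound $V_t$ by a separate argument.

\begin{lemma}\label{lem:edges}
For large integers $t$, we have $V_t(y)\leq g_t(y)$ whenever $y\leq\log t$ or
$y\geq t^{5/6}$.
\end{lemma}
\begin{proof}
If $t^{5/6}\leq y\leq2t^{5/6}$, then $x\geq t^{1/3}$ and $\chi(x)\geq x^4/2$, so
$\rho\leq x^3/(12t)-x^3/(2t)<0$. By \lemref{lem:chernoff},
$V_t(y)\leq2\Q(x)\leq g_t(y)$. This extends to larger $y$, since $V_t$ is
nonincreasing and $g_t$ is constant there. The case $y\leq0$ is trivial, so it
remains to treat $0\leq y\leq\log t$.

We construct an auxiliary majorant that is affine near $0$. Let $w=at^{1/18}$
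with $a\in[1,2]$. By \eqref{eq:Uyy} and \eqref{eq:near}, the value at $0$ of the
tangent to $g_t$ at $w$ is
\[
U(t,0)-\int_0^wy\,U_{yy}(t,y)\,dy
=1+\beta t^{-4/3}\Big(1-\frac{a^3}{3}+o(1)\Big).
\]
By continuity, there is $w_t\in[t^{1/18},2t^{1/18}]$ for which this value is $1$.
Let $f_t$ equal the corresponding tangent on $(-\infty,w_t]$, and equal $g_t$ on
$[w_t,\infty)$. Then $f_t$ is positive, convex, nonincreasing and $1$-Lipschitz,
with $f_t\leq g_t$ and $f_t(0)=1$. It exceeds the tangent by at most
$(y-w_t)_+$, so \eqref{eq:W} gives
\begin{equation}\label{eq:fzero}
\E[f_t(W)]\leq1+\E(W-w_t)_+\leq1+\eta_t,\qquad\eta_t:=\exp(-t^{1/9}).
\end{equation}

We claim that for every large integer $k$ and every $n\geq0$,
\begin{equation}\label{eq:aux}
V_n\leq f_{n+k}+\sum_{j=k}^{n+k-1}\eta_j\qquad\text{on }\R.
\end{equation}
This is clear for $n=0$. Assume it for $n$, and put $r=n+k$. For $y\leq0$ we have
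$V_{n+1}(y)=1\leq f_{r+1}(y)$. For $y\geq(r+1)^{5/6}$, the first paragraph gives
$V_{n+1}(y)\leq V_{r+1}(y)\leq g_{r+1}(y)=f_{r+1}(y)$. For the remaining $y$, by
\lemref{lem:convex} it suffices to show that the convex function
$F(y)=\E[f_r(y+W)]$ is at most $f_{r+1}(y)+\eta_r$. Since $w_{r+1}\geq\log r$,
\lemref{lem:step} gives
\[
F(y)\leq\E[g_r(y+W)]\leq g_{r+1}(y)=f_{r+1}(y)
\qquad\big(w_{r+1}\leq y\leq(r+1)^{5/6}\big).
\]
Also $F(0)\leq f_{r+1}(0)+\eta_r$ by \eqref{eq:fzero}. On $[0,w_{r+1}]$ the
function $f_{r+1}$ is affine and $F$ is convex, so the required bound extends
from the endpoints. This proves \eqref{eq:aux}.

Apply \eqref{eq:aux} with $n=t$ and $k=\lceil t^{1/9}\rceil$. The sum is then
$O(t^{-2})$. For $0\leq y\leq\log t$, \eqref{eq:near} and
$w_{t+k}^2=O(t^{1/9})$ give
\[
V_t(y)\leq1+y\,U_y(t+k,w_{t+k})+O(t^{-2})
=1-\frac{\beta y}{\sqrt t}+O(t^{-25/18}\log t).
\]
Since $25/18>4/3$, \eqref{eq:gnear} shows that this is at most $g_t(y)$ for
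large $t$.
\end{proof}

We can now assemble the three parts of the theorem.

\begin{proof}[Proof of \thmref{thm:main}]
\emph{Part 1.} Fix an absolute integer $K$ such that \lemref{lem:step},
\lemref{lem:edges} and the stated properties of $g_t$ hold for all $t\geq K$. We
show that
\begin{equation}\label{eq:global}
V_n\leq g_{n+K}\qquad\text{for all }n\geq0.
\end{equation}
For $n=0$ this holds because $g_K$ is positive, and is at least $1$ on
$(-\infty,0]$. Assume it for $n$, and put $t=n+K$. If
$\log t\leq y\leq(t+1)^{5/6}$, then \lemref{lem:convex} and \lemref{lem:step} give
$V_{n+1}(y)\leq g_{t+1}(y)$. For all other $y$, \lemref{lem:edges} gives
$V_{n+1}(y)\leq V_{t+1}(y)\leq g_{t+1}(y)$. This proves \eqref{eq:global}.

Let $z_*\geq x_1$ be a large absolute constant. We claim that
$V_T(z\sqrt T)\leq2\Q(z)$ for all $z\geq z_*$ and $T\geq1$. If $z\geq T^{3/10}$,
this is \lemref{lem:chernoff}. Otherwise $T>z_*^{10/3}$. Put $t=T+K$ and
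$y=z\sqrt T\in[1,t^{4/5}]$, so that \eqref{eq:global} reads
$V_T(y)\leq2\Q(\xi)$. For $z_*$ large, $x=z\sqrt{1-K/t}$ satisfies
\[
z/2\leq x\leq t^{3/10},\qquad x\geq z-\frac{Kz}{t}\geq z-\frac{2Kx}{t},\qquad
H(x)\geq0,\qquad\chi(x)\leq x^4.
\]
Consequently,
\[
t(\xi-z)\geq-2Kx+\frac{x^3-3x}{24}-\frac{x^3}{t^{1/30}}.
\]
As $x\geq z_*/2$ and $t>z_*^{10/3}$, the right side is nonnegative when $z_*$ is
large enough. So $\xi\geq z$, which proves the claim. By \eqref{eq:value}, the
first assertion holds with $\delta_0=2\Q(z_*)$.

For $0<z\leq z_*$ and large $T$, the same choice of $t$ and $y$ gives
$\xi=z+O(1/T)$. Also $g_t(y)=U(t,y)+O(t^{-3/2})$, where the error arises only
for $y<1$ and is bounded using \eqref{eq:Uyy}. Thus
$V_T(z\sqrt T)\leq2\Q(z)+C/T$. Increasing $C$ covers the remaining values of
$T$, and gives the second assertion.

\emph{Part 2.} We have $V_T(y)\leq\delta$ for
$y=z_\delta\sqrt T+\frac52+\frac17\log T$ by \lemref{lem:explicit}, and for
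$y=\sqrt{2T\log(1/\delta)}$ by \lemref{lem:chernoff}. Apply \eqref{eq:value} at
the smaller of these two values.

\emph{Part 3.} We may assume $0<A<z_\delta$. Let $X_1,\ldots,X_T$ be independent
copies of $W$, and let $\tau$ be the first $t$ with
$X_1+\cdots+X_t>A\sqrt T$, or $\tau=\infty$ if there is none. Set
$Z_t=X_t\mathbf{1}\{t\leq\tau\}$. Given the past, $Z_t$ is either zero or
distributed as $W$, so this is a martingale difference sequence with
$(b,c)$-subgaussian tails. By Donsker's theorem and the reflection principle,
as $T\to\infty$,
\[
\Pr\big(S_T>A\sqrt T\big)
=\Pr\Big(\max_{t\leq T}(X_1+\cdots+X_t)>A\sqrt T\Big)
\longrightarrow2\Q(A)>\delta.\qedhere
\]
\end{proof}

\end{document}
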